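# Recognising Path Abstractions of Markov Chains Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction simplifies a Markov chain or reward model by replacing the paths through a set of states with single transitions. It may be applied along any sequence of sets of non-goal states, and the intermediate models serve as explanations in counterexample refinement. We ask whether these models can be recognised: given two finite models, can the second be obtained from the first? We show that this is undecidable, already for one fixed absorbing Markov chain with rational probabilities, and for targets that differ from it in the outgoing transitions of only two states. Two is optimal: for absorbing Markov reward models, the problem is decidable if only one state differs. It is also undecidable whether some sequence of abstractions gives a prescribed path a probability of at least a given threshold. On absorbing chains, the supremum of that probability can nevertheless be approximated to any precision.

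## 1 Introduction

Probabilistic model checking computes reachability probabilities and expected rewards in discrete-time Markov chains (DTMCs) and Markov reward models (MRMs). When a bound on such a quantity is violated, the user needs an explanation, and a list of the offending paths may be far too long to provide one. *Path abstraction* bundles all paths through a chosen set of states into single transitions. After a few such steps, one abstract path may carry enough probability to witness the violation.

The explanations that this method can produce for a model $\mathcal M$ are the models $\mathcal M'$ obtained from it by finitely many abstractions. We write $\mathcal M\rightsquigarrow\mathcal M'$ for this relation and ask whether it is decidable. For a bounded number of steps, one can try all candidates. With overlapping abstraction sets, however, a chain with four states can already have infinitely many abstractions.

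*State of the art.* Ábrahám et al. [1] introduced path abstraction along a decomposition into strongly connected components. Hartmanns and Modderman showed that arbitrary sequences of sets may be used, and proved *monotonic absorption*: abstracting over a set and then over a superset is the same as abstracting over the superset [7]. They extended this to MRMs [8] and verified the theory in Isabelle/HOL [9]. These results describe what every sequence preserves. We know of no work on deciding which models some sequence produces.

The closest undecidability results concern probabilistic automata, whose threshold problem is undecidable [13], even under strong restrictions; see Bell [2] for reductions from Hilbert's tenth problem. Such reductions design one matrix per input letter. In our setting, only the initial chain and the target can be designed. The operations are dictated by the chain, and any of them may be applied at any time.

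*Our contributions.* We work with rational, absorbing models, in which a goal state is reached almost surely.

1. The relation $\rightsquigarrow$ is undecidable, even for a fixed source DTMC and targets that change only two states.
2. It is undecidable whether a prescribed path can be given probability at least $\lambda$. This is the question whether that path can become a counterexample to $\mathbf P(\diamondsuit G)<\lambda$.
3. The relation $\rightsquigarrow$ is decidable, also for MRMs, if only one state changes.
4. A sequence that is optimal for a prescribed path up to an additive error $\epsilon>0$ can be computed. For probabilistic automata, even this approximation is impossible [11].

Several ingredients come from elsewhere. The encoding of multiplication in Lemma 4.1 follows an idea of Denef [4] and Pheidas [14]. Our visit vectors are the exit frequencies of stopping rules [10], and our networks perform relaxation in arbitrary order, as in [3]. The basis computation in Sec. 5.1 follows Valk and Jantzen [15], in the form with ideals [5].

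*Outline.* Sec. 2 fixes notation. Sec. 3 gives an example, states the theorems, and proves a monotonicity lemma. Sec. 4 contains the undecidability proofs and Sec. 5 the algorithms.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. Vectors are row vectors unless stated otherwise, $e_v$ is a unit vector, and inequalities are entrywise.

### 2.1 Languages and the Subword Order

For words over a finite alphabet $V$, write $y\preceq x$ if $y$ arises from $x$ by deleting letters. An *ideal* is a finite concatenation of languages of the forms $\{\varepsilon,v\}$ with $v\in V$ and $B^*$ with $B\subseteq V$. Ideals are downward closed, and any two words of an ideal have a common upper bound in it.

Every upward-closed language is the upward closure of a finite set [6]. Every downward-closed language is a finite union of ideals [5].

### 2.2 Diophantine Sets

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [12]: every recursively enumerable subset of $\mathbb N$ has the form $\{n:\exists x\in\mathbb N^m.\ F(n,x)=0\}$ for an integer polynomial $F$.

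### 2.3 Markov Reward Models and Path Abstraction

An MRM $\mathcal M=(S,s_0,\mathbf P,R)$ has a finite state space $S$, an initial state $s_0$, a substochastic matrix $\mathbf P$, and a reward $R(uv)$ on each *transition*, that is, each pair with $\mathbf P(uv)>0$. All numbers are rational. A DTMC is an MRM with zero rewards. As in the free monoid view of [9], $\mathbf P$ extends to words multiplicatively and $R$ additively, with $R=0$ on words of probability zero. The row of $u$ is $\mathbf P_u$.

Models come with a set $G\subseteq S-\{s_0\}$ of goal states. A model is *absorbing* if all rows sum to 1, each goal state has a self-loop of probability 1, and $G$ is reachable from every state.

**Definition 2.1 ([9]).** Let $A\subseteq S-G$. A state of $A$ is an *input state* if it is $s_0$ or has an incoming transition from $S-A$. The model $\mathrm{abstr}(A,\mathcal M)=(S,s_0,\mathbf P',R')$ is obtained as follows.

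- States outside $A$ keep their outgoing transitions and rewards.
- Non-input states of $A$ lose all transitions. We call them *erased*.
- An input state $u$ has no transitions into $A$, and for $t\notin A$,
$$\mathbf P'(ut)=\sum_{x\in uA^*t}\mathbf P(x),\qquad \mathbf P'(ut)R'(ut)=\sum_{x\in uA^*t}\mathbf P(x)R(x).$$

**Theorem 2.2 (Monotonic absorption [7–9]).** *If $A\subseteq B\subseteq S-G$, then $\mathrm{abstr}(B,\mathrm{abstr}(A,\mathcal M))=\mathrm{abstr}(B,\mathcal M)$.*

## 3 Recognising Path Abstractions

**Definition 3.1.** For models with the same $S$, $s_0$ and $G$, write $\mathcal M\rightsquigarrow\mathcal M'$ if a finite, possibly empty, sequence of abstractions over subsets of $S-G$ transforms $\mathcal M$ into $\mathcal M'$. A state is *changed* if its outgoing probabilities or rewards differ between the two models.

### 3.1 Motivating Example

Take states $s_0,a,b$ and a goal $\checkmark$, with $\mathbf P(s_0a)=\mathbf P(ab)=1$ and $\mathbf P(ba)=\mathbf P(b\checkmark)=\frac12$. Abstract alternately over $\{s_0,a\}$ and $\{s_0,b\}$. Only $s_0$ changes, and after $n$ rounds we have $\mathbf P'(s_0\checkmark)=1-2^{-n}$ and $\mathbf P'(s_0a)=2^{-n}$.

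So abstraction can count, but here the result reveals the count. For undecidability, we need arbitrarily long computations whose length cannot be read off the result. A second changing state makes this possible.

### 3.2 Main Results

**Theorem 3.2.** *For every recursively enumerable $Z\subseteq\mathbb N$, there are an absorbing DTMC $M$, two states $s,w$, and a computable sequence of absorbing DTMCs $M_k$ that differ from $M$ only in the rows of $s$ and $w$, such that*
$$M\rightsquigarrow M_k\iff k\in Z.$$
*If $k\in Z$, abstraction sets of size two suffice.*

For undecidable $Z$, the set of abstractions of this one chain is therefore undecidable. Moreover, no computable function of the target bounds the number of steps needed to reach it.

**Theorem 3.3.** *Given an absorbing DTMC $M$, a word $x\in s_0(S-G)^*G$ and a rational $\lambda$, it is undecidable whether some $M'$ with $M\rightsquigarrow M'$ has $\mathbf P'(x)\ge\lambda$.*

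**Theorem 3.4.** *Given an absorbing MRM $\mathcal M$ and an MRM $\mathcal M'$ in which at most one state is changed, it is decidable whether $\mathcal M\rightsquigarrow\mathcal M'$.*

**Theorem 3.5.** *Given an absorbing DTMC $M$, a word $x\in s_0S^*$ and a rational $\epsilon>0$, one can compute a sequence of abstractions after which the probability of $x$ is within $\epsilon$ of $\sup\{\mathbf P'(x):M\rightsquigarrow M'\}$.*

### 3.3 Visit Vectors

Fix an absorbing MRM and put $\ell_v=e_v-\mathbf P_v$ for $v\in S-G$. These vectors have entry sum zero. They are linearly independent, because $I-\mathbf P$ restricted to $S-G$ is invertible. Call $u$ *active* in an abstraction over $A$ if $u\in A$ and $u$ currently has a transition into $A$.

**Lemma 3.6.** *The following hold along every sequence of abstractions of an absorbing MRM.*

1. *Erased states remain isolated, and all other states can reach $G$.*
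2. *The current row of each non-erased $u\in S-G$ is $e_u-\sum_v n_u(v)\ell_v$ for a unique vector $n_u\ge e_u$, its visit vector.*
3. *Suppose $u$ is not erased after a step over $A$. If $u$ is not active, its row and rewards stay the same. If it is active, then no entry of $n_u$ decreases, and $n_u(a)$ strictly increases for every $a\in A$ to which $u$ had a transition.*

*In particular, a state whose first and last rows agree is never erased and never active.*

*Proof.* Initially $n_u=e_u$. Consider a step over $A$ from the matrix $Q$ to $Q'$, and let $Q_A$ be the $A\times A$ block of $Q$. Each state of $A$ is isolated or can leave $A$, so $N=\sum_{i\ge0}Q_A^i$ converges. For a non-erased input state $u$, Definition 2.1 gives
$$e_u-Q'_u=\sum_{a\in A}N(u,a)(e_a-Q_a).$$
Previously erased states do not contribute to this sum. Hence the new visit vector is $\sum_aN(u,a)n_a$, and $N\ge I+Q_A$ gives the claimed inequalities. The claim on inactive states is immediate from the definition.

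An erased state has no incoming transitions, and no later step creates one. Finally, take a path to $G$ from a state that is not erased in $Q'$, and replace each maximal factor over $A$ by its first letter. The remaining letters of $A$ are input states, so the result is a path of $Q'$. ∎

## 4 Proving Undecidability

Fix a recursively enumerable set $Z$. We

- (4.1) encode $Z$ by linear equations on a linear iteration that runs in stages,
- (4.2) remove the restriction on the order of updates,
- (4.3) replace the equations by a single target vector, and
- (4.4) realise the iteration by path abstraction.

A *network* $(V,W,\mu)$ consists of a finite set $V$, a rational matrix $W\ge0$ with zero diagonal and spectral radius below 1, and a rational vector $\mu\ge0$. A *run* starts from $g=0$ and performs finitely many *firings*. Firing $v$ replaces $g(v)$ by $(\mu+gW)(v)$.

We specify networks by *rules* $v\leftarrow\mu(v)+\sum_uW(u,v)\,u$, where the name of a vertex stands for its current value. A *sink* is a vertex that occurs on no right-hand side. Every run preserves $g\le\mu+gW$. Thus values never decrease, and they are bounded by
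$$h=\mu(I-W)^{-1}.$$

A *$k$-system* is a finite system of rational linear equations whose coefficients do not depend on $k$ and whose right-hand sides are affine functions of $3^{-k}$.

### 4.1 Arithmetic in Stages

**Lemma 4.1.** *There is a finite system of equations in unknowns $x_i\in\mathbb N$ and $B_j\in\{1,3,9,\dots\}$ that has a solution with $B_0=3^k$ if and only if $k\in Z$. Each equation is affine in the $x_i$, with coefficients that are integer polynomials in the $B_j$.*

*Proof.* Take a polynomial $F(n,x)$ defining $\{3^k:k\in Z\}$, and add the equation $n=B_0$. Using auxiliary unknowns, split $F=0$ into linear equations and equations $z=xy$. Replace each of the latter by
$$B=x+y+z+2+i,\qquad E=1+Nx+N^2j,\qquad Ey=y+Nz+N^2l.$$
Here $B,E$ are new powers of 3, the unknowns $i,j,l\in\mathbb N$ are new, and $N$ abbreviates $B^2-1$.

The last two equations imply $xy\equiv z\pmod N$. The first implies $xy<N$ and $z<N$, so $z=xy$. Conversely, if $z=xy$, choose $B$ large and $E=B^{2x}=(1+N)^x$. The binomial theorem provides $j$, and we take $l=jy$. ∎

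Given a partition $V_1,\dots,V_K$ of $V$ into *stages*, call a run *staged* if its sequence of firings lies in $V_1^*\cdots V_K^*$.

**Lemma 4.2.** *There are a network with stages and a $k$-system in its vertices such that some staged run ends in a solution if and only if $k\in Z$.*

*Proof.* Let $p\in\{\frac13,\frac14\}$. A *$p$-loop with input $z$* has two vertices, with rules
$$a\leftarrow(1-p)z+pa',\qquad a'\leftarrow a.$$
Here $z$ is an affine expression with non-negative coefficients in vertices built earlier. A network of such loops is block triangular and has spectral radius below 1. The *gap* of the loop is $z-a$. If $z$ is constant while the loop runs, then $a$ and $a'$ stay in $\{z(1-p^n):n\in\mathbb N\}$. The possible final gaps are then exactly the numbers $zp^n$.

We use three gadgets. Each forms a new stage, placed after all existing ones.

*Counters.* A counter is a $p$-loop with input 1. Its gap $\pi$ can be any $p^n$, and nothing else.

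*Generators.* A generator consists of a $p$-loop $(a,a')$ with input 1 and a $p$-loop $(b,b')$ with input $a$. Its output is $X=(a-b)/(1-p)$. In every run, all four values lie in $(1-p)\mathbb Z[p]$, and $b'\le b\le a$. Therefore
$$X\in\mathbb Z[p]\quad\text{and}\quad X\ge0.\tag{1}$$
After the firings $(aa'bb')^n$, the output satisfies $X_n=p^n+pX_{n-1}$, so $X_n=np^n$.

*Multipliers.* Let $u$ be an existing vertex and $\pi=p^m$ the gap of an existing counter. Choose a rational $\Omega>h(u)$ and put $z=1+u/\Omega\in[1,2]$. Add $p$-loops with inputs $z$ and $z+1$, whose final gaps are some $zp^n$ and $(z+1)p^l$. Impose the equation
$$zp^n+p^m=(z+1)p^l,\tag{2}$$
which is linear in the three gaps.

Equation (2) holds if $n=m=l$, and only then. Indeed, it makes $p^l$ a weighted average of $p^n$ and $p^m$. If $n\ne m$, this forces $\min(n,m)\le l-1$. The left side then exceeds $p^{l-1}\ge3p^l\ge(z+1)p^l$, a contradiction.

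So every run of the earlier stages can be extended to satisfy (2). Whenever (2) holds, $u\pi=\Omega(zp^n-\pi)$ is an affine function of the final vertex values. By linearity and repetition, we can express in this way the product of any affine function of existing vertices with any monomial in counter gaps.

Now take the system of Lemma 4.1. Represent each $B_j$ as $1/\pi_j$ for a $\frac13$-counter with gap $\pi_j$, and impose $\pi_0=3^{-k}$. For each natural unknown $x$, take a generator $X$ and a counter $\pi$ with $p=\frac13$, and a generator $X'$ and a counter $\pi'$ with $p=\frac14$. Impose $X\pi'=X'\pi$, and represent $x$ by $X/\pi=X'/\pi'$.

By (1), this number is non-negative and lies in $\mathbb Z[\frac13]\cap\mathbb Z[\frac14]=\mathbb Z$. Every $x\in\mathbb N$ is obtained by running all four gadgets for $x$ rounds.

After substituting and clearing denominators, all equations are affine in the generator outputs and polynomial in the counter gaps. Multipliers turn them into a $k$-system. ∎

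### 4.2 Removing the Stages

**Lemma 4.3.** *There are a network, a non-empty set $O$ of its sinks, and a $k$-system in $O$ such that some run ends in a solution if and only if $k\in Z$.*

*Proof.* Start from Lemma 4.2 and choose a rational $H>\max_v h(v)$. Add a clock $c_1\leftarrow1$ and $c_{i+1}\leftarrow c_i$ for $1\le i\le K$. The sum $\kappa=c_1+\dots+c_{K+1}$ starts at 0 and increases in unit steps. For each $v\in V_i$, add sinks
$$v^\circ\leftarrow v,\qquad v^0,v^1,v^2\leftarrow v+H\kappa.$$
Impose the old equations on the $v^\circ$, together with
$$v^0=iH,\qquad v^1=v^\circ+iH,\qquad v^2=v^\circ+(K+1)H.\tag{3}$$

A staged solution extends to a solution of the new system. Before stage $i$, fire $c_i$ and then $v^0$ for all $v\in V_i$. After the stage, fire the corresponding $v^\circ$ and $v^1$. At the end, fire $c_{K+1}$ and all $v^2$.

Conversely, suppose that a run ends in a solution, and let $z_v$ be the final value of $v^\circ$. The final value of $v^j$ is the value of $v+H\kappa$ at some moment, namely the initial moment if $v^j$ was never fired. Since $v$ and $z_v$ lie in $[0,H)$, equations (3) show that the pair $(\kappa,v)$ takes each of the values $(i,0)$, $(i,z_v)$ and $(K+1,z_v)$.

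Cut the run when $\kappa$ reaches $K+1$. By monotonicity, $v$ then has value $z_v$, and it has changed only while $\kappa=i$. Deleting the firings of new vertices and all firings without effect leaves a staged solution. ∎

### 4.3 A Single Target Vector

A *switched network* has a distinguished vertex $w$ and a set of vertices called *switches*. Each switch $t$ has the rule $t\leftarrow w$, and no switch occurs in the rule of $w$.

In a *switched run*, all switches are initially open. A move either fires a vertex or permanently *closes* a switch. When $w$ is fired, every closed switch is raised by the same amount as $w$. This preserves $g(t)\le g(w)$. So each value is still at most the value of its rule, and values never decrease.

A switch closed halfway through a run can record the increase of $w$ from that point on. We use this to measure how far the network is from $h$ and to feed back exactly the missing amount. The final vector then no longer depends on the solution that was found.

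**Lemma 4.4.** *There are a switched network $(U,\hat W,\nu)$ with $\nu\ne0$ and a computable sequence of rational vectors $g_k$ with $0\le g_k\le\nu+g_k\hat W$, such that some switched run ends in $g_k$ if and only if $k\in Z$.*

*Proof.* Take $(V,W,\mu)$, $O$ and the $k$-system from Lemma 4.3.

*Positive coefficients.* Write the unknowns as $z_v$ for $v\in O$. Add unknowns $z_{\bar v}$, the equations $z_v+z_{\bar v}=h(v)$, and the sum of these new equations. Adding a large multiple of that sum to every other equation gives an equivalent system
$$\sum_iC_{ji}z_i=\gamma_j(k)\quad(j=1,\dots,J),\qquad\text{with all }C_{ji}\ge1.\tag{4}$$
The $\gamma_j(k)$ are bounded in $k$. Put $\gamma_0(k)=0$.

*Sweeps.* Order $V$, and let a *sweep* fire all its vertices in this order. Firing $v$ replaces the entry $d(v)$ of the *deficit* $d=h-g$ by $(dW)(v)$. Hence a sweep maps $d$ to $dT$ for a rational matrix $T\ge0$.

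The positive vector $\xi=\mathbf 1(I-W)^{-1}$ satisfies $\xi W\le\theta\xi$ for some $\theta<1$. Following a sweep entry by entry gives $\xi T\le\theta\xi$. Thus $T^m\to0$, and $D=(I-T)^{-1}\ge0$. Let $W^-$ retain the entries $W(u,v)$ for which $u$ comes after $v$. For an integer $m\ge1$ chosen below, put
$$\Phi=DT^mW^-.$$

*Construction.* The new network has the following rules, and its switches are the $t_v$. Sums over $u$ range over $V$.
$$
\begin{aligned}
v&\leftarrow\mu(v)+\textstyle\sum_uW(u,v)\,u+\sum_u\Phi(u,v)\,r_u&&(v\in V),\\
c&\leftarrow1,\qquad w\leftarrow\textstyle\sum_uu,\\
t_v&\leftarrow w,\qquad q_v\leftarrow t_v,\qquad r_v\leftarrow q_v&&(v\in V),\\
b_v&\leftarrow v+Hc,\qquad b_{\bar v}\leftarrow\textstyle\sum_uD(u,v)\,q_u+Hc&&(v\in O),\\
o_0&\leftarrow\textstyle\sum_ur_u+Hc,\qquad o_j\leftarrow\sum_iC_{ji}\,b_i+Hc&&(1\le j\le J).
\end{aligned}
$$

The column of $c$ in $\hat W$ is zero, so the spectral radius does not depend on $H$. With $\Phi$ replaced by 0, the matrix is block triangular and has the spectral radius of $W$. Since $\Phi\to0$ as $m\to\infty$, we can fix $m$ so that the spectral radius is below 1.

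Let $\Omega$ be the largest entry of $\nu(I-\hat W)^{-1}$ for $H=0$. For any $H\ge0$, all values in a switched run are at most $\Omega$ as long as $c=0$. Fix a rational $H$ with $H>\Omega+|\gamma_j(k)|$ for all $j$ and $k$.

Define $g_k=h$ on $V$. Give $c,w,t_v,q_v,r_v,b_i$, in this order, the values of their rules. Finally, set
$$g_k(o_j)=H+\gamma_j(k)\qquad(0\le j\le J).$$
Then $0\le g_k\le\nu+g_k\hat W$. At $o_j$ with $j\ge1$, this holds because the rule has value at least $2H$. At the other vertices it is immediate.

*If a switched run ends in $g_k$, then $k\in Z$.* Call the first firing of $c$ the *tick*. Since $g_k(o_j)>\Omega$, the last firing of each $o_j$ follows the tick.

As $g_k(o_0)=H$, all $r_u$ are zero at the last firing of $o_0$, and hence up to the tick. Until the tick, the values on $V$ therefore form a run of the original network.

At the last firing of $o_j$ with $j\ge1$, we have $\sum_iC_{ji}b_i=\gamma_j(k)<H$. Firing any $b_i$ after the tick would give it a value of at least $H$. So $o_j$ reads the values $z_i$ that the $b_i$ had at the tick. These values are the same for all $j$, and thus they solve (4).

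For $v\in O$, the number $z_v$ is a value that $v$ had at some moment before the tick. Since $v$ is a sink of the original network, we may delete its later firings without affecting the other vertices of $V$. The resulting run ends with $g(v)=z_v$ for all $v\in O$. By Lemma 4.3, $k\in Z$.

*If $k\in Z$, then a switched run ends in $g_k$.* Take a run of the original network that ends in a solution. Let $d$ be its final deficit, and put $y=d(I-T)$. Proceed as follows.

1. Perform this run. Then fire all $b_v$ with $v\in O$, and fire $w$.
2. For each $v\in V$ in order, close $t_v$ and then fire $v$, $w$ and $q_v$. This is a sweep on $V$, which raises $v$ by $y(v)$. The next firing of $w$ raises $t_v$ from 0 to $y(v)$, so $q_v=y(v)$.
3. Fire all $b_{\bar v}$. They receive $(yD)(v)=d(v)$, so the $b_i$ now solve (4). Fire $c$ and then all $o_j$, which reach their target values.
4. Perform $m-1$ further sweeps, leaving the deficit $dT^m$. Fire all $r_v$, so that $r_v=y(v)$, and perform one more sweep. If all vertices before $v$ have reached their values in $h$, then $v$ receives
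$$h(v)-(dT^mW^-)(v)+(y\Phi)(v)=h(v).$$
By induction, $g=h$ on $V$ after this sweep.
5. Fire $w$, then all $t_v$, all $q_v$, all $r_v$ and all $b_i$.

The final vector is $g_k$. ∎

### 4.4 From Switched Runs to Path Abstraction

Take the network of Lemma 4.4. Let $f=(I-\hat W)^{-1}\mathbf 1$, a column vector, and let $\zeta=\nu f>0$. For rational $\eta\in(0,1]$, define a DTMC $M^\eta$ on $U\cup\{s_0,s,\top,\checkmark\}$ whose only goal is $\checkmark$. For $u,v\in U$, set
$$\mathbf P(uv)=\frac{\hat W(u,v)f(v)}{f(u)},\qquad\mathbf P(u\top)=\frac1{f(u)},\qquad\mathbf P(sv)=\frac{\nu(v)f(v)}{\zeta}.$$
The row of $s_0$ is uniform on $U\cup\{s\}$. Finally, $\mathbf P(\top\checkmark)=\eta$, $\mathbf P(\top s_0)=1-\eta$ and $\mathbf P(\checkmark\checkmark)=1$. Since $f=\mathbf 1+\hat Wf$, all rows sum to 1, and the chain is absorbing.

Let $g$ be a vector with $0\le g\le\nu+g\hat W$, and let $F$ be a set of switches. Obtain $M^\eta[g,F]$ by replacing the rows of $s$ and $w$ with
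$$\mathbf P_s-\sum_{v\in U}\frac{g(v)f(v)}{\zeta}\,\ell_v\qquad\text{and}\qquad\mathbf P_w-\sum_{t\in F}\frac{f(t)}{f(w)}\,\ell_t.\tag{5}$$
The first row has the entry
$$\frac{f(v)}{\zeta}\,(\nu+g\hat W-g)(v)\tag{6}$$
at $v\in U$, and the entry $\sum_vg(v)/\zeta$ at $\top$. The second arises by passing the probability of each transition $wt$ with $t\in F$ on to the successors of $t$. Hence $M^\eta[g,F]$ is again absorbing. Let $M^\eta_k$ be this chain for $g=g_k$ and $F$ the set of all switches.

**Lemma 4.5.** *$M^\eta\rightsquigarrow M_k^\eta$ holds if and only if $k\in Z$, and in that case sets of size two suffice.*

*Proof.* We have $M^\eta=M^\eta[0,\varnothing]$. Consider two kinds of steps on $M^\eta[g,F]$. Neither erases a state, because $s_0$ has transitions to all of $U\cup\{s\}$.

- *The set $\{w,t\}$ for a switch $t$.* The only possible transition inside this set is $wt$. The result is $M^\eta[g,F\cup\{t\}]$, so the step closes $t$.
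- *The set $\{s,v\}$ for $v\in U$.* The only possible transition inside this set is $sv$. The step subtracts from the row of $s$ the number (6) times $e_v-Q_v$, where $Q_v$ is the current row of $v$. By (5), this raises $g(v)$ to the value of its rule. If $v=w$, it also raises $g(t)$ by the same amount for all $t\in F$. So the step fires $v$.

Sequences of such steps are thus exactly the switched runs. For $k\in Z$, the run constructed in Lemma 4.4 closes every switch and yields $M^\eta_k$.

Conversely, consider any sequence from $M^\eta$ to $M^\eta_k$. The target has no zero row, so no state is ever erased. By Lemma 3.6, only $s$ and $w$ can be active. Their final visit vectors can be read off (5). The same lemma therefore shows that every transition inside an abstraction set $A$ leads from $w$ to a switch or from $s$ to $U$.

Suppose inductively that the current chain is some $M^\eta[g,F]$. If $w\in A$, abstract over $\{w,t\}$ for each switch $t\in A$. Afterwards no state of $A-\{s\}$ has a transition into $A$. If $s\in A$, next abstract over $\{s,v\}$ for each $v\in A\cap U$. Now no transition inside $A$ remains.

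By Theorem 2.2, a further step over $A$ gives the same chain as the original step over $A$. This further step has no active state and erases nothing, so it has no effect. The original step can therefore be replaced by these pairs. Hence some switched run produces $M^\eta_k$. It ends in $g_k$ by linear independence of the $\ell_v$, and Lemma 4.4 gives $k\in Z$. ∎

*Proof of Theorem 3.2.* Apply Lemma 4.5 with $\eta=1$. ∎

*Proof of Theorem 3.3.* Let $Z$ be undecidable. Given $k$, we construct a path whose transition frequencies are exactly the probabilities of the target.

For $u\in U\cup\{s_0,s\}$, let $\varphi(uv)$ be the expected number of times that $M^1_k$ takes the transition $uv$. These numbers are rational and computable. Let $L$ be a common denominator and put $\eta=1/L$. Form a multigraph with $L\varphi(uv)$ copies of each such $uv$, with $L-1$ copies of $\top s_0$, and with one copy of $\top\checkmark$.

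Every state is reachable from $s_0$ in this graph. In-degrees equal out-degrees, except that $s_0$ has one extra outgoing edge and $\checkmark$ has one extra incoming edge. So there is an Euler trail $x$ from $s_0$ to $\checkmark$.

Let $Q$ be the matrix of $M_k^\eta$, and let $m_u>0$ be the out-degree of a non-goal state $u$. By construction, $x$ uses the transition $uv$ exactly $m_uQ(uv)$ times. For every substochastic $\mathbf P'$, the weighted inequality of arithmetic and geometric means gives
$$\frac{\mathbf P'(x)}{Q(x)}=\prod_{u\ne\checkmark}\Biggl(\prod_{v:\,Q(uv)>0}\Bigl(\frac{\mathbf P'(uv)}{Q(uv)}\Bigr)^{Q(uv)}\Biggr)^{m_u}\le1,$$
with equality exactly when $\mathbf P'_u=Q_u$ for all $u\ne\checkmark$. Put $\lambda=Q(x)$. An abstraction of $M^\eta$ then has $\mathbf P'(x)\ge\lambda$ if and only if it equals $M^\eta_k$. By Lemma 4.5, such an abstraction exists if and only if $k\in Z$. ∎

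## 5 What Remains Computable

### 5.1 One Changed State

*Proof of Theorem 3.4.* If no state is changed, the answer is yes. If a goal state is changed, it is no. Otherwise, let $u\in S-G$ be the changed state.

*Reduction to words.* By Lemma 3.6, a sequence from $\mathcal M$ to $\mathcal M'$ never erases or activates a state other than $u$. Steps over sets without $u$ thus have no effect, and we omit them.

Call a state *protected* if it is $s_0$ or has an incoming transition from a state other than $u$. In each remaining step, such a transition into the abstraction set must come from outside the set. The input states are therefore exactly the protected states of the set. If $u$ is not protected, the first step erases it, and it suffices to test whether $\mathcal M'=\mathrm{abstr}(\{u\},\mathcal M)$.

Suppose that $u$ is protected. Let $V$ consist of the protected non-goal states $v\ne u$ with $\mathbf P(vu)=\mathbf P(vv)=0$. Every set $A$ in the sequence lies in $V\cup\{u\}$. As in Lemma 4.5, it can be replaced by $\{u\}$ followed by the pairs $\{u,v\}$ with $v\in A-\{u\}$, because these steps leave no transition inside $A$. Conversely, steps over $\{u\}$ or $\{u,v\}$ with $v\in V$ erase nothing, change only $u$, and leave $u$ without a self-loop.

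We may thus replace $\mathcal M$ by the absorbing model $\mathrm{abstr}(\{u\},\mathcal M)$. For $x=v_1\cdots v_n\in V^*$, let $\mathcal M_x$ be the result of abstracting over $\{u,v_1\},\dots,\{u,v_n\}$. We have to decide whether $\mathcal M'=\mathcal M_x$ for some $x$.

*Subwords determine the result.* Put $Y=\{y\in V^*:\mathbf P(uy)>0\}$ and $Y_x=\{y\in Y:y\preceq x\}$. We claim that the transition $ut$ of $\mathcal M_x$ represents the paths $uyt$ with $y\in Y_x$ and $yt\notin Y_x$. That is, its probability is the sum of their probabilities, and its probability times reward is the sum of their values $\mathbf P(uyt)R(uyt)$.

This holds for $x=\varepsilon$. Appending $v$ to $x$ adds to $Y_x$ exactly the words $yv\in Y-Y_x$ with $y\in Y_x$. These correspond to the paths represented by $uv$. The step over $\{u,v\}$ extends each of them by one transition. That transition does not lead to $v$, so the extended word is not in $Y_{xv}$. This proves the claim.

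Consequently, $\mathcal M_x$ depends only on $Y_x$. The row of $u$ in $\mathcal M_x$ is $\mathbf P_u-\sum_vg_x(v)\ell_v$, where
$$g_x(v)=\sum_{y\in Y_x\cap V^*v}\mathbf P(uy).$$
The row of $u$ in $\mathcal M'$ has the form $\mathbf P_u-\sum_{v\in V}g^*(v)\ell_v$ for at most one vector $g^*$. If there is none, the answer is no.

*Computing a finite basis.* The language $\Gamma=\{x:g_x\ge g^*\}$ is decidable and upward closed. We can also decide whether an ideal $\mathcal I$ meets it. Since $\mathcal I$ is downward closed and contains an upper bound for each of its finite subsets,
$$\sup_{x\in\mathcal I}g_x(v)=\sum_{y\in\mathcal I\cap Y\cap V^*v}\mathbf P(uy).$$
The sum ranges over a regular language. It is an expected number of visits in the product of the chain with a deterministic automaton, and hence a computable rational number. All its terms are positive, so the supremum is attained exactly when that language is finite.

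Using common upper bounds again, $\mathcal I$ meets $\Gamma$ if and only if, for each $v$, the supremum exceeds $g^*(v)$, or equals $g^*(v)$ and is attained.

Now enumerate finite sets $X\subseteq\Gamma$ together with finite families of ideals disjoint from $\Gamma$. Stop when these ideals and the upward closure of $X$ cover $V^*$, which is a decidable property of regular languages. By Sec. 2.1, the search terminates. At that point, $\Gamma$ is the upward closure of $X$.

Suppose that $\mathcal M_x=\mathcal M'$. Then some $x'\in X$ satisfies $x'\preceq x$, and $g^*\le g_{x'}\le g_x=g^*$. Since $Y_{x'}\subseteq Y_x$ and all summands are positive, $Y_{x'}=Y_x$. Thus $\mathcal M_{x'}=\mathcal M'$, including rewards. It therefore suffices to test the finitely many words of $X$. ∎

### 5.2 Approximating the Best Abstraction

*Proof of Theorem 3.5.* We first dispose of erasure. Treating all states of each abstraction set as input states does not affect the rows reachable from $s_0$. This follows by induction: a state of $A$ that is reachable after a step over $A$ is either $s_0$ or entered from a reachable state outside $A$, so it is an input state anyway. Hence the probability of $x$ is unaffected, and we work without erasure.

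For a matrix $P$, let $P_A$ now denote $P$ with all entries outside $A\times A$ set to zero. A step over $A$ maps $P$ to
$$P\cdot A=(I-P_A)^{-1}(P-P_A)\ge P-P_A.\tag{7}$$
Let $N(P)$ be the inverse of $I-P$ restricted to $S-G$, and let $\tau(P)$ be the sum of its entries. By (7), $N(P\cdot A)=N(P)(I-P_A)$ on $S-G$. Since $N(P)\ge I$, we get
$$\tau(P\cdot A)\le\tau(P)-\sum_{u,v\in A}P(u,v).\tag{8}$$

Put $\Theta=\tau(\mathbf P)\ge1$. The class $\mathcal C$ of absorbing matrices on $S$ with goal set $G$ and $\tau\le\Theta$ is closed under steps. Let $\|\cdot\|$ be the maximum absolute row sum. For $P,Q\in\mathcal C$ and $\Delta=P-Q$,
$$P\cdot A-Q\cdot A=(I-P_A)^{-1}\bigl(\Delta_A\,(Q\cdot A)+\Delta-\Delta_A\bigr).$$
The first factor has norm at most $\Theta$, and the second has norm at most $\|\Delta\|$. So each step is $\Theta$-Lipschitz on $\mathcal C$.

We construct a computable bound $L(j,\delta)$ with the following property. For every $P\in\mathcal C$ and every sequence $\sigma$ that uses at most $j$ distinct sets, some $\sigma'$ of length at most $L(j,\delta)$ satisfies $\|P\cdot\sigma-P\cdot\sigma'\|\le\delta$. We use induction on $j$, starting with $L(0,\delta)=0$.

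Cut $\sigma$ from the left into *rounds*, each as short as possible while containing every set of $\sigma$. An incomplete round may remain at the end. Call an entry $(u,v)$ *covered* if some set of $\sigma$ contains both $u$ and $v$. By (7), an entry cannot decrease before a step whose set contains both its states. By (8), a complete round therefore lowers $\tau$ by at least the sum of the covered entries at its start.

Let $r=\lceil4\Theta/\delta\rceil$. If there are at least $r$ complete rounds, then this sum is at most $\delta/4$ at the start of one of the first $r$. From then on, the matrix moves by at most $\delta/2$, because rows sum to 1 and uncovered entries never decrease. In that case, truncate $\sigma$ there.

What remains splits into at most $2r$ pieces, each of which is a single step or uses at most $j-1$ distinct sets. Shorten these pieces from last to first. Suppose that the last $i$ pieces have been replaced by sequences of total length at most $l_i$, where $l_0=0$. Keep the preceding piece if it is a single step. Otherwise, apply the induction hypothesis to it, at its original starting matrix, with error $\delta/(4r\Theta^{l_i})$.

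By the Lipschitz bound, each replacement moves the final matrix by at most $\delta/(4r)$. The total error, including truncation, is at most $\delta$. We can thus take $L(j,\delta)=l_{2r}$, where
$$l_{i+1}=l_i+1+L\bigl(j-1,\ \delta/(4r\Theta^{l_i})\bigr).$$

Finally, $|P(x)-Q(x)|\le|x|\,\|P-Q\|$ for stochastic $P$ and $Q$. So it suffices to return the best sequence of length at most $L(2^{|S|},\epsilon/|x|)$. ∎

## 6 Conclusion

The abstractions of a single finite Markov chain can encode any recursively enumerable set. A tool that presents an abstracted model as an explanation should therefore also present the sequence that produced it, since no general algorithm can decide whether such a sequence exists. For absorbing models, the boundary of decidability lies exactly between one and two changed states. Optimising the probability of a prescribed path is possible up to any positive error, although exact attainment of a threshold is undecidable.

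Three questions remain open. Theorem 3.3 uses a non-strict threshold and a path that repeats states; we do not know whether it holds for strict thresholds or for simple paths. The algorithms of Sec. 5 establish computability only, and the complexity of their problems is unknown. Finally, the proof of Theorem 3.4 needs the source model to be absorbing, so the case of one changed state remains open for other models.
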